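# Hardness of Optimal Robust Estimation at Every Polynomial Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computational cost of estimating the mean of $\mathcal N(\mu,I_d)$ when an $\eta$-fraction of the data is corrupted. The optimal error is $\Theta(\eta)$, while polynomial-time algorithms achieve $O(\eta\sqrt{\log(1/\eta)})$. Evidence that this gap is inherent has come from restricted models of computation. We give a reduction showing that polynomial-time estimators must incur error
$$\Omega\big(\eta\sqrt{\log(1/\eta)}\big),$$
even for constant $\eta$ and any polynomial number of samples. We assume the hardness of sparse learning parity with noise, and of detecting a small shrinking set planted in a random hypergraph. The second problem is due to Applebaum, Barak, and Wigderson, and we need a fine-grained form of its hardness. The reduction also gives the tight lower bound $\Omega(\eta\sqrt{\log(1/\eta)/m})$ for learning from large untrusted batches. It forces a square-root logarithm in the cost of pure person-level privacy at constant failure probability. A variant rules out polylogarithmic error for list-decodable Gaussian mean estimation. Our key observation is that one shrinking set plants a parity check on every large subset of a hidden set of coordinates.

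## 1 Introduction

An estimator for untrusted data should tolerate corruptions, and it should run in polynomial time. These demands appear to conflict already for the mean of a Gaussian with identity covariance. With an $\eta$-fraction of corrupted samples, the Tukey median has error $O(\eta)$, but no efficient way to compute it is known. The polynomial-time estimator of Diakonikolas et al. [DKK+16] has error $O(\eta\sqrt{\log(1/\eta)})$.

The same factor appears when each of many users supplies $m$ samples from a distribution on $[k]$. Here the optimal error is $\Theta(\eta/\sqrt m)$ [QV18], and efficient algorithms achieve $O(\eta\sqrt{\log(1/\eta)/m})$ [JO20]. Kamath, Majid, Moitra, Mouzakis, and Ullman [KMM+26] recently turned such an algorithm into a private one, whose user complexity inherits the factor.

Statistical query (SQ) lower bounds suggest that the factor is necessary [DKS17, DKS22, KMM+26]. However, they constrain only one class of algorithms, and the predictions for privacy in [GH22, KMM+26] assume that they extend to all algorithms. Hopkins and Li [HL19] began the search for hardness reductions to robust mean estimation. To our knowledge, no reduction has explained the Gaussian gap in its basic setting, where $\eta$ is constant and the estimator may draw any polynomial number of samples.

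In this work, we give such a reduction. It starts from two discrete problems that involve neither outliers nor Gaussians.

### 1.1 Results

We state our assumptions formally in Section 2.2. Assumption 2.1 is the standard sparse LPN assumption: random noisy sparse parities are pseudorandom. Assumption 2.2 concerns a random $r$-uniform hypergraph in which $3p$ edges are planted inside a set of $p$ vertices. It says that the exponent of the time needed to detect them grows with $p/r$, as it does for exhaustive search.

**Theorem 1.1 (Main Result, Robust Gaussian Mean Estimation).** *Under Assumptions 2.1 and 2.2, for every $c\ge1$ there is $\gamma>0$ such that the following holds for every sufficiently small constant $\eta>0$. No algorithm with running time $O(d^c)$, given $\eta$-contaminated samples from $\mathcal N(\mu,I_d)$, outputs with probability $2/3$ an estimate satisfying*
$$\|\hat\mu-\mu\|_2\le\gamma\,\eta\sqrt{\log(1/\eta)}.$$

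The number of samples is limited only by the running time, and the constant in $O(d^c)$ may depend arbitrarily on $\eta$. In particular, no $\mathrm{poly}(d,1/\eta)$-time estimator has error $o(\eta\sqrt{\log(1/\eta)})$.

**Theorem 1.2 (Untrusted Batches).** *Under Assumptions 2.1 and 2.2, for every $c\ge1$ there is $\gamma>0$ such that the following holds for every sufficiently small constant $\eta>0$. No algorithm with running time $O(k^c)$, given $\eta$-contaminated batches of size $m=k^6$ from a distribution on $[k]$, achieves total-variation error $\gamma\eta\sqrt{\log(1/\eta)/m}$ with probability $2/3$.*

For large batches, this extends the SQ lower bound of [KMM+26] to all algorithms.

**Theorem 1.3 (Person-Level Privacy).** *Under Assumptions 2.1 and 2.2, for every $c\ge1$ there is $\gamma>0$ such that the following holds for all constants $m,\varepsilon,\alpha$ with $\alpha\sqrt m$ sufficiently small. Suppose each of $n$ people holds $m$ samples from $\mathcal N(\mu,I_d)$, where $\|\mu\|_2\le1$. If a person-level $(\varepsilon,0)$-DP algorithm runs in time $O(d^c)$ and has error at most $\alpha$ with probability $2/3$, then for infinitely many $d$,*
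$$n\ge\gamma\,\frac{d\sqrt{\log(1/(\alpha\sqrt m))}}{\alpha\sqrt m\,\varepsilon}.$$

This is the Gaussian counterpart of the privacy term predicted in [KMM+26]. That prediction concerns exponentially small failure probability, whereas Theorem 1.3 holds at constant failure probability.

Our last result concerns list-decodable estimation [CSV17], where only a $\lambda$-fraction of the data is clean. The optimal error is $\Theta(\sqrt{\log(1/\lambda)})$, and polynomial-time algorithms achieve any fixed power of $1/\lambda$ [DKS18]. Here we replace Assumption 2.2 by Assumption 2.3, a case of the hypergraph dense-versus-random conjecture.

**Theorem 1.4 (List-Decodable Estimation).** *Under Assumptions 2.1 and 2.3, the following holds for every constant $C$. No $\mathrm{poly}(d,1/\lambda)$-time algorithm, given samples from $\lambda\mathcal N(\mu,I_d)+(1-\lambda)B$ with $B$ arbitrary, outputs with probability $2/3$ a list containing a point within distance $\log^C(1/\lambda)$ of $\mu$.*

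**On the assumptions.** The planted problem in Assumption 2.2 comes from [ABW10], but the quantitative form is ours and is less tested than sparse LPN. Appendix A supports it with a low-degree lower bound. We do not know how to derive Theorem 1.1 from sparse LPN, LWE, or planted clique alone.

### 1.2 Techniques

We construct a distribution that is statistically close to $\mathcal N(\theta\mathbf 1_S,I_d)$ and computationally indistinguishable from $\mathcal N(0,I_d)$. Here $\theta\asymp\eta$, and $S$ is a hidden set of $q\asymp\log(1/\eta)$ coordinates.

**Why one hidden parity is not enough.** Suppose the marginal of such a distribution on $I\subseteq S$ is standard Gaussian. Closeness to the shifted Gaussian gives $\theta\sqrt{|I|}=O(\eta)$, so $|I|=O(1)$. Thus every subset of $S$ above a constant size must carry a hidden dependency. A single hidden parity fails this requirement, since it disappears when one coordinate is removed.

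**Planting all large parities at once.** We use one coordinate for each edge of the hypergraph, and let $S$ index the planted edges. These edges overlap heavily. For every large $I\subseteq S$, we can select part of each edge in $I$ so that every vertex is selected an even number of times. We assign random signs to the vertices and label each edge by the noisy product of its selected signs. The labels in $I$ then satisfy a noisy parity check. All labels outside $S$ are sparse LPN equations, so they look uniform. Fresh signs produce a fresh sample, which lets one hypergraph generate any polynomial number of samples.

**From parities to a shifted Gaussian.** Mixing over $I$ realizes any sufficiently small perturbation of the Gaussian density whose terms each involve more than $t$ coordinates of $S$, for a constant $t$. The function $\sum_{u\in S}x_u$ has $L^1$ norm of order $\sqrt q$. Polynomial interpolation shows that it is within $L^1$ distance $O_t(1)$ of a sum of such terms. The ratio of these two quantities is the square-root logarithm.

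### 1.3 Related Work

Applebaum, Barak, and Wigderson [ABW10] evaluate a local pseudorandom generator on a graph with a planted shrinking set. They obtain public-key encryption and hardness of learning juntas, and our sampler builds on their idea. Ghosal, Hair, Jain, and Sahai [GHJS25] use a related combination for encryption. Our additional step is to control the entire distribution of the hidden coordinates.

Our hard distribution follows the moment-matching approach of [DKS17, DKS22, KMM+26]. Sum-of-squares lower bounds for such instances appear in [DKPP24]. Among reductions, [HL19] treats resilient distributions under a variant of the small-set expansion hypothesis. Brennan and Bresler [BB20] prove sample-complexity lower bounds for robust sparse mean estimation. Continuous LWE hides a periodic distribution in one direction and gives hardness for Gaussian mixtures [BRST21, GVV22]. Our conversion of bits to Gaussians resembles the rejection kernels of [BBH18].

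Georgiev and Hopkins [GH22] transfer hardness from robust estimation to private estimation with very high success probability. We reach constant success probability by combining indistinguishability with a packing argument in the style of [HT10].

**Paper roadmap.** Section 2 states the assumptions. Section 3 gives the main reduction, and Section 4 derives Theorems 1.1–1.3 from it. Section 5 proves Theorem 1.4.

## 2 Preliminaries

### 2.1 Data Model and Notation

Samples from $P$ are *$\eta$-contaminated* if they are i.i.d. from an unknown distribution within total-variation distance $\eta$ of $P$. For batches, $P$ is the law of a whole clean batch. By coupling, lower bounds in this model extend to adversaries that replace samples, up to a constant factor in $\eta$. An algorithm is person-level $(\varepsilon,0)$-DP if replacing one person's batch changes the probability of any output event by a factor of at most $e^\varepsilon$.

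We write $\phi$ for the standard Gaussian density. Means and $L^1,L^2$ norms of functions on $\mathbb R^q$ refer to the standard Gaussian measure.

Algorithms are randomized and may be non-uniform. The *advantage* of an algorithm between two distributions is the absolute difference of its acceptance probabilities. As usual, we suppress the rounding of real numbers to finite precision.

### 2.2 Hardness Assumptions

A *noise bit* is a random sign with mean $\rho$. Fix a secret $y\in\{\pm1\}^N$. A *noisy $j$-XOR equation* consists of a uniformly random tuple $(v_1,\dots,v_j)$ of distinct elements of $[N]$ and the label $\xi\,y_{v_1}\cdots y_{v_j}$, where $\xi$ is a fresh noise bit.

**Assumption 2.1 (Sparse LPN [Fei02, Ale03, ABW10]).** *There are constants $\delta_0,\rho\in(0,1)$ such that the following holds for every sufficiently large constant $j$. For all large $N$, every polynomial-time algorithm has advantage at most $1/2$ between $\lfloor N^{\delta_0j}\rfloor$ noisy $j$-XOR equations with a common uniform secret and the same number of equations with uniform labels.*

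Known polynomial-time algorithms need about $N^{j/2}$ equations; see [BH26].

An *edge* on $[N]$ is an ordered $r$-tuple of distinct elements of $[N]$. The *shrinking-set problem* with parameters $(N,d,r,p,q)$ asks to distinguish two distributions on hypergraphs $G=(e_1,\dots,e_d)$.

- **Null.** The edges are independent and uniform.
- **Planted.** Choose uniformly a tuple $S=(s_1,\dots,s_q)$ of distinct elements of $[d]$, an injection $\tau:[p]\to[N]$, and a *pattern* $H=(h_1,\dots,h_q)$ of independent edges on $[p]$. Set $e_{s_b}=\tau(h_b)$ for $b\in[q]$. The remaining edges are independent and uniform.

**Assumption 2.2 (Constant-Size Shrinking Sets).** *For all $\delta\in(0,1)$ and $c\ge1$, the following holds for every sufficiently large constant $t$ and every constant $r$ that is sufficiently large in terms of $\delta,c,t$. Let*
$$d=\lfloor N^{\delta r}\rfloor,\qquad p=tr,\qquad q=3p.$$
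*For all large $N$, every algorithm with running time $O(d^c)$ has advantage at most $1/2$ in the shrinking-set problem.*

Exhaustive search over vertex sets takes time about $N^p\approx d^{t/\delta}$. The assumption therefore holds if time $N^{\Omega_\delta(p)}$ is necessary.

**Assumption 2.3 (Dense versus Random).** *For all integers $a>a'>1$, the following holds for every sufficiently large constant $r$. Let $d=N^a$, $p=\lceil\log_2N\rceil$, and $q=p^{a'}$. For all large $N$, every polynomial-time algorithm has advantage at most $1/2$ in the shrinking-set problem.*

Here the planted part has smaller log-density than the whole hypergraph. This is the conjecture of Chlamtáč, Dinitz, and Makarychev [CDM17], stated with a fixed number of edges and a planted vertex set of logarithmic size.

### 2.3 Replacing the Unplanted Labels

Fix a possibly empty set $S\subseteq[d]$, and fix edges $e_u$ for $u\in S$ inside a vertex set $T\subseteq[N]$. Let the other edges be independent and uniform. A *round* draws a fresh uniform $y\in\{\pm1\}^N$ and fresh noise bits, and outputs the labels
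$$\ell_u=\xi_u\prod_{i\in J_u}y_{e_u(i)}\qquad(u\in[d]).\tag{1}$$
The sets $J_u\subseteq[r]$ have size $j$. They may vary between rounds, but are chosen independently of the random edges and labels. An *ideal round* is the same, except that the labels with $u\notin S$ are independent uniform signs.

**Lemma 2.4 (Replacement).** *Suppose Assumption 2.1 holds, $j$ is sufficiently large, and*
$$\max\{d,\ nN,\ 2^{|T|}\}\le N^{\delta_0j/8}.$$
*Then for all large $N$, every polynomial-time algorithm that is given the hypergraph has advantage at most $1/N$ between $n$ rounds and $n$ ideal rounds.*

*Proof.* Suppose not, and fix the sets $J_u$ by averaging. Replace the rounds one at a time. Some replacement changes the acceptance probability by at least $\zeta=1/(nN)$.

Given $d$ equations and the values $y|_T$, we can simulate the two adjacent hybrids. For each $u\notin S$, place the tuple of the $u$th equation in positions $J_u$ of $e_u$, complete the edge uniformly, and use the equation's label as $\ell_u$. Compute the labels in $S$ from $y|_T$, and generate all other rounds from the hypergraph. This gives an algorithm $D$ with advantage at least $\zeta$ between noisy equations and uniform labels, given $y|_T$. Let $\pi_0$ be its acceptance probability on uniform labels.

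Now take $R=C(|T|+1)/\zeta^2$ groups of $d$ equations with a common secret $y$, where $C$ is a large constant. For each group, draw a uniform mask $y'$ and multiply the labels by the corresponding parities of $y'$. The groups now have independent uniform secrets $y\odot y'$. For each guess $g\in\{\pm1\}^T$, run $D$ on every group with side information $g\odot y'|_T$. Accept if, for some guess, the acceptance frequency differs from $\pi_0$ by more than $\zeta/2$.

By Hoeffding's inequality, the correct guess triggers acceptance with probability $0.9$. On uniform labels, a union bound over guesses shows that we accept with probability at most $0.1$. We used $dR=O(N^{3\delta_0j/8}\log N)$ equations, contradicting Assumption 2.1. ∎

## 3 Hidden Perturbations Are Pseudorandom

### 3.1 Testing Problem

**Definition 3.1 (Admissible Perturbation).** A *factor* is a piecewise linear function $\kappa:\mathbb R\to[-1,1]$ with mean zero. A *perturbation of order $t$* is a finite sum
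$$\psi(x)=\sum_\omega a_\omega\prod_{b\in I_\omega}\kappa_{\omega,b}(x_b),\qquad x\in\mathbb R^q,$$
where each $\kappa_{\omega,b}$ is a factor and each $I_\omega\subseteq[q]$ has more than $t$ elements. Its *weight* is $\sum_\omega|a_\omega|$. It is *admissible* if $\sum_\omega|a_\omega|\rho^{-|I_\omega|}\le1$.

Given an admissible $\psi$ and a tuple $S$ of $q$ distinct coordinates, let $P_{\psi,S}$ be the distribution on $\mathbb R^d$ with density
$$\big(1+\psi(x_{s_1},\dots,x_{s_q})\big)\prod_{u=1}^d\phi(x_u).$$
A *tester for $\psi$* is an algorithm that, for all large $d$, has advantage at least $1/10$ between samples from $\mathcal N(0,I_d)$ and samples from $P_{\psi,S}$. Here $S$ is uniform and shared by all samples.

**Theorem 3.2.** *Under Assumptions 2.1 and 2.2, for every $c\ge1$ there is $t$ such that the following holds for every constant $q$. No admissible perturbation of order $t$ on $\mathbb R^q$ has a tester with running time $O(d^c)$.*

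It is essential that $t$ does not depend on $q$.

### 3.2 Parity Checks on Every Large Subset

Let $t$ be a multiple of $16$, let $r$ be a multiple of $4t$, and set $p=tr$, $q=3p$, and $j=r/32$. Call a pattern $H$ *good* if the following holds for every $I\subseteq[q]$ with $|I|>t$. There are sets $J_b^I\subseteq[r]$ of size $j$, for $b\in I$, such that every vertex occurs an even number of times in the list
$$\big(h_b(i):b\in I,\ i\in J_b^I\big).$$

**Lemma 3.3.** *For fixed $t$ and sufficiently large $r$, a uniform pattern is good with probability at least $0.99$.*

*Proof.* Fix distinct $b,b'\in[q]$ and a set $U$ of at most $t/4$ other indices. Call a vertex *free* if it lies in no edge indexed by $U$. At least $3p/4$ vertices are free.

We apply Hoeffding's inequality for sampling without replacement twice. First, $h_b$ contains at least $r/2$ free vertices, except with probability $e^{-r/8}$. Given this, $h_{b'}$ contains at least $r/(2t)$ of those vertices in expectation. It therefore contains at least $r/(4t)$ of them, except with probability $e^{-r/(8t^2)}$. The number of triples $(b,b',U)$ is polynomial in $r$. With probability $0.99$, every triple thus has at least $r/(4t)$ free vertices in $h_b\cap h_{b'}$.

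Assume this event, and let $|I|>t$. Arrange $I$ on a cycle and join each index to its $t/16$ nearest indices on either side. The resulting graph is $(t/8)$-regular. For each adjacent pair $b,b'$, let $U$ consist of their other neighbors, and choose $r/(4t)$ free vertices of $h_b\cap h_{b'}$. Add their positions in $h_b$ to $J_b^I$, and their positions in $h_{b'}$ to $J_{b'}^I$.

By the choice of $U$, the vertices chosen for different neighbors of $b$ are distinct. Hence $|J_b^I|=(t/8)\cdot r/(4t)=j$. Each choice of a vertex adds it to the list exactly twice. ∎

### 3.3 The Sampler

> **Algorithm 3.4 (One Sample from a Hypergraph).**
>
> **Input:** A hypergraph $G$, a coloring $\chi:[d]\to[q]$, a good pattern $H'$ with its sets $J_b^I$, and an admissible perturbation $\psi$ of order $t$.
>
> **Output:** A point $x\in\mathbb R^d$.
>
> **Operations:**
> 1. Choose $\omega$ with probability $|a_\omega|\rho^{-|I_\omega|}$. With the remaining probability, output a standard Gaussian vector. Write $I=I_\omega$.
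> 2. Choose signs $(\sigma_b)_{b\in I}$ uniformly subject to $\prod_{b\in I}\sigma_b=\operatorname{sign}(a_\omega)$.
> 3. Run one round (1), taking $J_u=J^I_{\chi(u)}$ if $\chi(u)\in I$ and $J_u=[j]$ otherwise.
> 4. Draw the coordinates independently. If $\chi(u)=b\in I$, draw $x_u$ from the density $(1+\sigma_b\ell_u\kappa_{\omega,b})\phi$. Otherwise, draw it from $\phi$.

The *ideal sampler* uses an ideal round in Step 3. The set $S$ for this round is empty in the null case and is the planted set in the planted case.

**Lemma 3.5.** *In the null case, the ideal sampler outputs $\mathcal N(0,I_d)$. In the planted case, if $H'=H$ and $\chi(s_b)=b$ for all $b$, it outputs $P_{\psi,S}$.*

*Proof.* For $u\notin S$, the label $\ell_u$ is an independent uniform sign. Thus $x_u$ is standard Gaussian and independent of the other coordinates. This proves the first claim.

For the second, condition on $\omega$ and put $z_b=\sigma_b\ell_{s_b}$ for $b\in I$. Since every vertex is selected an even number of times,
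$$\prod_{b\in I}\prod_{i\in J_b^I}y_{e_{s_b}(i)}=1.$$
Before the noise is applied, $z$ is therefore uniform subject to $\prod_bz_b=\operatorname{sign}(a_\omega)$. After the noise, the product over $I$ has mean $\operatorname{sign}(a_\omega)\rho^{|I|}$, and every nonempty proper subproduct has mean zero. The density of $x_S$ relative to the Gaussian is
$$\mathbb E_z\prod_{b\in I}\big(1+z_b\kappa_{\omega,b}(x_{s_b})\big)=1+\operatorname{sign}(a_\omega)\rho^{|I|}\prod_{b\in I}\kappa_{\omega,b}(x_{s_b}).$$
Averaging over Step 1 gives $1+\psi(x_S)$. ∎

### 3.4 Proof of Theorem 3.2

Set $\delta=\delta_0/(256(c+1))$. Choose a multiple $t$ of $16$ that is large enough for Assumption 2.2 with parameters $\delta$ and $c+2$. Suppose an admissible $\psi$ of order $t$ has a tester with running time $O(d^c)$, and let $\pi_0$ be its acceptance probability on Gaussian samples.

Choose a sufficiently large multiple $r$ of $4t$. By adding unused variables to $\psi$, we may assume $q=3tr$. All of $t,r,p,q$ are constants as $N\to\infty$. Let $d=\lfloor N^{\delta r}\rfloor$.

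**The distinguisher.** Given $G$, draw $100q^q$ independent uniform colorings. For each coloring and each good pattern $H'$, perform a *trial* consisting of $R$ runs of the tester. Each run uses fresh samples from Algorithm 3.4, with one fresh uniform permutation applied to the coordinates of all its samples. Declare $G$ planted if, in some trial, the acceptance frequency differs from $\pi_0$ by more than $1/20$.

The number of trials is constant, and we take $R$ to be a large constant in terms of it. The running time is $O(d^{c+2})$.

**Analysis with the ideal sampler.** In the null case, all runs receive independent Gaussian samples. By Hoeffding's inequality and a union bound, we declare $G$ planted with probability at most $0.01$.

In the planted case, $H$ is good with probability at least $0.99$. A uniform coloring satisfies $\chi(s_b)=b$ for all $b$ with probability $q^{-q}$, so one of our colorings does so with probability at least $0.99$. Consider the trial with this coloring and $H'=H$. By Lemma 3.5, its runs are independent, and each receives samples from $P_{\psi,S'}$ for a uniform $S'$. This trial triggers with probability at least $0.99$. The advantage is therefore at least $0.96$.

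**Returning to the real sampler.** We use $n=O(d^c)$ rounds. For large $r$ we have $d\ge N^2$, so for large $N$,
$$\max\{d,\ nN,\ 2^p\}\le d^{c+1}\le N^{\delta_0r/256}=N^{\delta_0j/8}.$$
Apply Lemma 2.4, after conditioning on $(S,\tau,H)$ in the planted case. It changes each acceptance probability by at most $1/N$. The real distinguisher has advantage greater than $1/2$, contradicting Assumption 2.2. ∎

## 4 Lower Bounds for Robust and Private Estimation

### 4.1 Moment Construction

**Lemma 4.1.** *For every $t\ge1$ there is $W\ge1$ such that the following holds for every $q$. There is a perturbation $\psi_0$ of order $t$ and weight at most $We^{6q}$ satisfying*
$$\Big\|\psi_0-\sum_{b=1}^qx_b\Big\|_{L^1}\le2W.$$

*Proof.* By Lagrange interpolation, there are $w_0,\dots,w_t$ with $\sum_iw_if(i/t)=f'(0)$ for every polynomial $f$ of degree at most $t$. Let $W=\sum_i|w_i|$. Taking $f(z)=z$ shows that $W\ge1$.

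Set $g(x)=\sqrt{2\pi}\max\{x,0\}$, which has mean one, and let $\kappa=g-1$. For $z\in[0,1]$, the function
$$F_z(x)=\prod_{b=1}^q\big(1+z\kappa(x_b)\big)=\sum_{I\subseteq[q]}z^{|I|}\prod_{b\in I}\kappa(x_b)$$
is nonnegative and has mean one, so $\|F_z\|_{L^1}=1$. By the choice of the $w_i$,
$$\sum_b\kappa(x_b)-\sum_iw_iF_{i/t}(x)=\sum_{|I|>t}a_I\prod_{b\in I}\kappa(x_b),\qquad|a_I|\le W.\tag{2}$$
Thus the right-hand side is within $W$ of $\sum_b\kappa(x_b)$ in $L^1$.

It remains to replace $\kappa$ by bounded functions. For integers $v\ge1$, let $\kappa_v$ be $g\mathbf 1_{[v-1,v)}$ minus its mean. Then
$$\kappa=\sum_{v\ge1}\kappa_v,\qquad\|\kappa_v\|_\infty\le3v,\qquad\|\kappa_v\|_{L^1}\le2e^{-(v-1)^2/2}.$$
Expand (2) into terms $a_I\prod_{b\in I}\kappa_{v_b}(x_b)$. Let $\psi_+$ be the finite sum of the terms with $\sum_bv_b\le4q$. The omitted terms have total $L^1$ norm at most
$$We^{-4q}\Big(1+\sum_{v\ge1}2e^{v-(v-1)^2/2}\Big)^q\le We^{-4q}\,23^q\le W.$$
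Each $\kappa_v/(3v)$ is a factor, so the weight of $\psi_+$ is at most
$$We^{4q}\Big(1+\sum_{v\ge1}3ve^{-v}\Big)^q\le We^{6q}.$$
We have shown that $\|\psi_+-\sum_b\kappa(x_b)\|_{L^1}\le2W$. Since $\kappa(x)-\kappa(-x)=\sqrt{2\pi}\,x$, the function $\psi_0(x)=(\psi_+(x)-\psi_+(-x))/\sqrt{2\pi}$ has the claimed properties. ∎

**Corollary 4.2 (The Hard Instance).** *Under Assumptions 2.1 and 2.2, for every $c\ge1$ there is $\gamma_0>0$ such that the following holds for every sufficiently small constant $\eta>0$. There are an admissible $\psi$ and a number $s\in[\gamma_0\eta\sqrt{\log(1/\eta)},\,1]$ such that:*

1. *$\psi$ has no tester with running time $O(d^c)$;*
2. *each $P_{\psi,S}$ is within total-variation distance $\eta/2$ of some $\mathcal N(\mu_S,I_d)$ with $\|\mu_S\|_2=s$.*

*Proof.* Take $t$ from Theorem 3.2 and $W,\psi_0$ from Lemma 4.1, with
$$q=\Big\lfloor\frac{\log(1/\eta)}{6+\log(1/\rho)}\Big\rfloor,\qquad\theta=\frac{\eta}{4W},\qquad\psi=\theta\psi_0.$$
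The weight of $\psi$ is at most $\eta e^{6q}\le\rho^q$. Hence $\psi$ is admissible, and Theorem 3.2 gives the first claim.

Let $\mu_S=\theta\mathbf 1_S$, so that $s=\theta\sqrt q$ lies in the stated range. The likelihood ratio of $\mathcal N(\mu_S,I_d)$ with respect to $\mathcal N(0,I_d)$ is $L=\exp(\theta\sum_bx_{s_b}-q\theta^2/2)$, and
$$\Big\|L-1-\theta\sum_bx_{s_b}\Big\|_{L^2}^2=e^{q\theta^2}-1-q\theta^2\le q^2\theta^4.$$
For small $\eta$ we have $q\theta\le1$. The total-variation distance is then at most $(2W\theta+q\theta^2)/2\le\eta/2$. ∎

### 4.2 From Estimation to Testing

*Proof of Theorem 1.1.* Both $\mathcal N(0,I_d)$ and $P_{\psi,S}$ from Corollary 4.2 are valid inputs to the estimator. Their clean means have norms $0$ and $s$. Take $\gamma=\gamma_0/3$, and accept when $\|\hat\mu\|_2>s/2$. This is a tester with advantage at least $1/3$, a contradiction. ∎

In the next two proofs, the tester first applies one uniformly random rotation to all its samples. The standard Gaussian is unchanged. In the alternative case, the clean mean $\mu$ becomes uniform on the sphere of radius $s$.

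### 4.3 Untrusted Batches

*Proof of Theorem 1.2.* Apply Corollary 4.2 with exponent $c+7$, and let $k=2d$ and $m=k^6$. For $\|\mu\|_2\le1$, define a distribution $\nu_\mu$ on $[k]$ by
$$\nu_\mu(2u-1)=\frac{1+\mu_u\sqrt{d/m}}{2d},\qquad\nu_\mu(2u)=\frac{1-\mu_u\sqrt{d/m}}{2d}.$$

We convert a point $x\in\mathbb R^d$ into a batch. Draw counts $(M_1,\dots,M_d)$ from the uniform multinomial distribution with $m$ trials. Let $K_u$ be the integer in $[0,M_u]$ nearest to $(M_u+x_u\sqrt{M_u})/2$. Output $K_u$ copies of $2u-1$ and $M_u-K_u$ copies of $2u$ for every $u$, in uniformly random order.

Suppose $x\sim\mathcal N(\mu,I_d)$, and condition on the counts. They all lie in $[m/(2d),2m/d]$ with probability $1-o(1)$. In a clean batch from $\nu_\mu$, the $K_u$ would be independent with laws $\mathrm{Bin}(M_u,(1+\mu_u\sqrt{d/m})/2)$. Such a binomial is within total-variation distance $O(M_u^{-1/2})$ of the rounded Gaussian with the same mean and variance [CGS11, Chapter 7]. Replacing its mean and variance by those of $(M_u+x_u\sqrt{M_u})/2$ costs
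$$O\big(|1-\sqrt{M_ud/m}|+d/m\big),$$
which has expectation $O(\sqrt{d/m})$. Summing over $u$, the batch is within $O(d^{3/2}/\sqrt m)+o(1)=o(1)$ of $\nu_\mu^{\otimes m}$.

The converted samples are therefore $\eta$-contaminated batches from $\nu_0$ in the null case and from $\nu_\mu$ in the alternative case. After the rotation, $\|\mu\|_1\ge s\sqrt d/2$ with probability $1-o(1)$. On this event,
$$d_{\mathrm{TV}}(\nu_\mu,\nu_0)=\frac{\|\mu\|_1}{2\sqrt{dm}}\ge\frac{s}{4\sqrt m}.$$
Take $\gamma=\gamma_0/10$, and accept when the estimate is farther than $s/(8\sqrt m)$ from $\nu_0$. This tester has advantage at least $1/3-o(1)$ and running time $O(d^{c+7})$, a contradiction. ∎

### 4.4 Person-Level Privacy

*Proof of Theorem 1.3.* Given $x\sim\mathcal N(\nu,I_d)$, draw standard Gaussians $g_1,\dots,g_m$ with average $\bar g$. The points $x/\sqrt m+g_i-\bar g$ are i.i.d. from $\mathcal N(\nu/\sqrt m,I_d)$. We thus obtain an $(\varepsilon,0)$-DP algorithm $A$ that takes $n$ single samples and has error $a=\alpha\sqrt m$ whenever $\|\nu\|_2\le1$.

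Apply Corollary 4.2 with exponent $c+3$ and
$$\eta=\frac{20a}{\gamma_0\sqrt{\log(1/a)}}.$$
For small $a$ we have $\eta\le a$, and hence $s\ge20a$. It suffices to rule out $n\le d/(2\eta\varepsilon)$ for all large $d$. Suppose this bound holds. By ignoring extra samples, we may assume $n=\lfloor d/(2\eta\varepsilon)\rfloor$.

**The tester.** Draw $w$ uniformly from the ball of radius $s$. Add $w$ to every rotated sample, run $A$, and accept if its output is within $s/20$ of $w$. In the null case, we accept with probability at least $2/3$.

**Group privacy.** In the alternative case, couple the data to clean samples from $\mathcal N(w+\mu,I_d)$ so that each pair differs with probability at most $\eta/2$. With probability $1-o(1)$, at most $\eta n$ pairs differ. The acceptance probability is therefore at most $e^{d/2}\Pi+o(1)$, where $\Pi$ is the acceptance probability on the clean samples.

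**Packing.** Let $z=w+\mu$. Given $\mu$, the density of $z$ is at most $2^d$ times the uniform density on the ball of radius $2s$. On clean samples, the law of the output $\hat w$ depends only on $z$. Acceptance means that $\mu$ is within $s/20$ of $z-\hat w$. Hence
$$\Pi\le2^d\sup_v\Pr\big[\|\mu-v\|_2\le s/20\big].$$
Scale each point of this spherical cap by all factors in $[19/20,1]$. The resulting set lies in a ball of radius $s/10$. Comparing volumes, the cap has probability at most $10^{-d}/(1-(19/20)^d)$.

For large $d$ we obtain $\Pi\le2\cdot5^{-d}$, so the tester accepts with probability $o(1)$ in the alternative case. This contradicts Corollary 4.2. ∎

## 5 List-Decodable Estimation

*Proof of Theorem 1.4.* We may assume $C$ is a positive integer. Take $a'=2C+4$ and $a=a'+1$ in Assumption 2.3, and set $\lambda=2^{-p}$ and $\theta=1/p$. The assumed estimator runs in time $N^c$ for some $c$ independent of $r$. Choose $r\ge4a$ large enough for Assumption 2.3, and for Lemma 2.4 with $j=r$ and $n=N^c$.

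**The samples.** Define
$$f(x)=\rho^{-1}\big(e^{\theta x-\theta^2/2}-1\big)\mathbf 1\big[|x|\le p^{3/4}\big],\qquad\kappa=f-\mathbb Ef.$$
For large $N$ we have $|\kappa|\le1$. By Gaussian tail bounds, the density $(1+\rho\kappa)\phi$ is within total-variation distance $e^{-\Omega(p^{3/2})}=N^{-\omega(1)}$ of $\mathcal N(\theta,1)$.

To generate a sample from $G$, run a round with every $J_u=[r]$, and draw each $x_u$ from $(1+\ell_u\kappa)\phi$. Run the estimator on these samples. For each point in its list, select the $q$ edges indexed by the largest coordinates. Declare $G$ planted if some selection covers at most $0.6rq$ vertices.

**The null case.** Expose the $rq$ entries of any $q$ edges in order. Each repeats an earlier vertex with probability at most $2rq/N$. Covering at most $0.6rq$ vertices requires at least $0.4rq$ repeats. By a union bound, we declare $G$ planted with probability at most
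$$d^q\,2^{rq}\,(2rq/N)^{0.4rq}=o(1).$$

**The planted case.** By Lemma 2.4, we may use ideal rounds at a cost of $1/N$. Given $G$, the samples are then i.i.d., and the coordinates outside $S$ are independent standard Gaussians. With probability $\lambda$, a round has $y=1$ on all $p$ planted vertices. On this event, the planted labels are independent with mean $\rho$, so the sample is within $N^{-\omega(1)}$ of $\mathcal N(\theta\mathbf 1_S,I_d)$. The whole dataset is thus within $o(1)$ of a valid input.

With probability at least $2/3-o(1)$, the list contains a point $\hat\mu$ with
$$\|\hat\mu-\theta\mathbf 1_S\|_2\le p^C<\theta\sqrt q/2.$$
Pair each planted coordinate missing from the top $q$ coordinates of $\hat\mu$ with an unplanted coordinate among them. Each pair contributes at least $\theta^2/2$ to the squared error, so there are fewer than $q/2$ pairs. The selected edges therefore cover at most $p+rq/2\le0.6rq$ vertices. Our advantage is at least $2/3-o(1)$, contradicting Assumption 2.3. ∎

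## References

[ABW10] B. Applebaum, B. Barak, and A. Wigderson. Public-key cryptography from different assumptions. STOC 2010.

[Ale03] M. Alekhnovich. More on average case vs approximation complexity. FOCS 2003.

[BB20] M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. COLT 2020.

[BBH18] M. Brennan, G. Bresler, and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. COLT 2018.

[BH26] G. Bresler and A. Harbuzova. Average-case reductions for $k$-XOR and tensor PCA. arXiv:2601.19016.

[BRST21] J. Bruna, O. Regev, M. J. Song, and Y. Tang. Continuous LWE. STOC 2021.

[CDM17] E. Chlamtáč, M. Dinitz, and Y. Makarychev. Minimizing the union: Tight approximations for small set bipartite vertex expansion. SODA 2017.

[CGS11] L. H. Y. Chen, L. Goldstein, and Q.-M. Shao. *Normal Approximation by Stein's Method*. Springer, 2011.

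[CSV17] M. Charikar, J. Steinhardt, and G. Valiant. Learning from untrusted data. STOC 2017.

[DKK+16] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, and A. Stewart. Robust estimators in high dimensions without the computational intractability. FOCS 2016.

[DKPP24] I. Diakonikolas, S. Karmalkar, S. Pang, and A. Potechin. Sum-of-squares lower bounds for non-Gaussian component analysis. FOCS 2024.

[DKS17] I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.

[DKS18] I. Diakonikolas, D. Kane, and A. Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. STOC 2018.

[DKS22] I. Diakonikolas, D. Kane, and Y. Sun. Optimal SQ lower bounds for robustly learning discrete product distributions and Ising models. COLT 2022.

[Fei02] U. Feige. Relations between average case complexity and approximation complexity. STOC 2002.

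[GH22] K. Georgiev and S. Hopkins. Privacy induces robustness: Information-computation gaps and sparse mean estimation. NeurIPS 2022.

[GHJS25] R. Ghosal, I. Hair, A. Jain, and A. Sahai. Using the planted clique conjecture for cryptography: Public-key encryption from planted clique and noisy $k$-LIN over expanders. STOC 2025.

[GVV22] A. Gupte, N. Vafa, and V. Vaikuntanathan. Continuous LWE is as hard as LWE and applications to learning Gaussian mixtures. FOCS 2022.

[HL19] S. Hopkins and J. Li. How hard is robust mean estimation? COLT 2019.

[HT10] M. Hardt and K. Talwar. On the geometry of differential privacy. STOC 2010.

[JO20] A. Jain and A. Orlitsky. Optimal robust learning of discrete distributions from batches. ICML 2020.

[KMM+26] G. Kamath, M. Majid, A. Moitra, A. Mouzakis, and J. Ullman. Efficient and optimal learning of discrete distributions with person-level privacy. arXiv:2610.31612.

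[QV18] M. Qiao and G. Valiant. Learning discrete distributions from untrusted batches. ITCS 2018.

## A A Low-Degree Bound for Shrinking Sets

A statistic has *degree $D$* if it is a sum of functions that each depend on at most $D$ edges. This includes all counts of subhypergraphs with at most $D$ edges. We show that such statistics fail up to degree $\Omega_\delta(t)$, in line with the cost $d^{t/\delta}$ of exhaustive search.

**Proposition A.1.** *Use the parameters of Assumption 2.2 with $t\ge2$, and let $D=16^{-1/\delta}t/2$. With probability tending to one as $r\to\infty$, the pattern $H$ has the following property. Every statistic $f$ of degree $D$ satisfies*
$$\big|\mathbb E_{\mathrm{planted}}[f\mid H]-\mathbb E_{\mathrm{null}}f\big|\le O_{r,t}(d^{-1/4})\sqrt{\operatorname{Var}_{\mathrm{null}}f}.$$

*Proof.* Expose the entries of $u\le D$ pattern edges. Each repeats an earlier vertex with probability at most $2u/t$. The probability of at least $\delta ru/2$ repeats is thus at most
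$$2^{ru}(2u/t)^{\delta ru/2}\le2^{-ru}.$$
Since $\sum_{u\ge1}(q2^{-r})^u\to0$, we may assume that every set of $u\le D$ pattern edges has fewer repeats than this. Under a uniform injection $\tau$, the likelihood ratio of these edges with respect to $u$ uniform edges is then bounded by $O(N^{\delta ru/2})=O(d^{u/2})$. It has mean one, so its second moment obeys the same bound.

Take the orthogonal Efron–Stein decomposition of the full likelihood ratio over the independent edges. A planted tuple $S$ contributes to the component indexed by $J\subseteq[d]$ only if it contains $J$. This has probability at most $(q/d)^{|J|}$. The nonconstant components of degree at most $D$ therefore have total squared norm at most
$$\sum_{1\le u\le D}d^u\,(q/d)^{2u}\,O(d^{u/2})=O(d^{-1/2}).$$
The claim follows by Cauchy–Schwarz. ∎
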